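# Stochastic Gradient Descent Learns Affine Constraints Exactly When It Cannot Interpolate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi and Tan showed that gradient flow on an overparameterized analytic network almost surely violates the pointwise constraints obeyed by its labels. They concluded that such constraints must be built into the architecture. We prove that for affine constraints, such as probability normalization, this conclusion fails for stochastic gradient descent (SGD) with noisy labels. Consider a sigmoid, tanh, Swish or GELU network of any depth and width, started anywhere and trained without a penalty or weight decay. The randomness is either Gaussian label noise that respects the constraint, or a fixed finite dataset with an arbitrarily small jitter of the step size. Almost surely, every accumulation point of SGD satisfies the constraint on the whole affine hull of the training inputs, unless every example is fitted exactly or is blocked by a degenerate layer. Thus $d+1$ generic inputs enforce the constraint on all of $\mathbb R^d$. Sigmoid networks cannot be blocked, so one pair of conflicting labels suffices. For them we also prove, with no convergence hypothesis, that the violation tends to zero under projected SGD. With Gaussian noise this holds even if the output layer is never projected. Finally, every polynomial constraint satisfied by a GELU network follows from affine ones, so these networks have no further polynomial constraints to learn.

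**Keywords:** constraint satisfaction; stochastic gradient descent; label noise; implicit regularization; Ax–Schanuel theorem

**MSC:** 68T07; 60J05; 12H05

## 1. Introduction

Many learning problems come with an identity that every output should obey. Class probabilities add up to one, and physical tendencies conserve mass. One can enforce the identity with a special output layer, or hope that the network infers it from the labels. An overparameterized network has many ways to obey the identity on the training set and break it elsewhere, so the hope looks unfounded.

Qi and Tan [1] turned this objection into a theorem. Under assumptions of connectivity and convergence, gradient flow almost surely ends at a network that violates the constraint at almost every input. They argued that implicit regularization cannot repair this, since the good minimizers form a null set. They left open whether it can even make the violation small.

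We show that the noise of SGD can remove the violation entirely. Take a sigmoid classifier trained with the square loss on one-hot labels, and suppose that one input appears twice with different labels. With a slightly randomized step size, every accumulation point of SGD has outputs that sum to exactly one at every point of $\mathbb R^d$. Only $d+1$ generic inputs are needed, however large the network is.

The proof has two parts. First, the component of the output layer that violates the constraint never grows, and it shrinks whenever a violation appears at the sampled input. At an accumulation point, therefore, no sequence of further steps can expose a violation on the training set. Second, a violation cannot stay hidden in this way. We regard the length of one step as a variable and show that it is transcendental over the field generated by the nonlinearities. Backpropagation then becomes a polynomial identity. Its leading coefficients show that neurons which keep cancelling at one training input cancel everywhere.

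The paper has three contributions:

1. A description of the accumulation points of SGD, valid at every depth, width and initialization (Theorem 3).
2. Convergence of the violation to zero for projected SGD, with a polynomial bound (Theorem 4) and with an unregularized output layer (Theorem 5).
3. Obstructions to satisfying nonlinear constraints with any choice of weights (Theorem 6).

Section 2 reviews earlier work, and Section 3 fixes the setting. The results are proved in Section 4, and Section 5 describes their scope.

## 2. Related Work

Beucler et al. [2] compared penalties with architectural enforcement of conservation laws. General enforcement layers were developed in [3,4], and Qi and Tan [1] argued that such layers are necessary. Our results do not contradict their theorem on gradient flow. They show that it does not extend to SGD on the same expected loss.

Label noise is known to act as a regularizer. Blanc et al. [5], Damian et al. [6] and Li et al. [7] describe a slow drift toward flat minima, for small steps near a manifold of minimizers. We work with a non-vanishing step, an arbitrary start, and noise that has no component in the constrained directions.

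The closest phenomenon is the stochastic collapse of Chen et al. [8], who give conditions under which an invariant subspace attracts a diffusion model of SGD locally. Ziyin [9] shows that every reflection symmetry of the loss yields such a subspace, which is favored by large weight decay or large gradient noise. Reflecting the outputs across the span of the labels is a symmetry of this kind. Neither work determines where the discrete algorithm can accumulate from an arbitrary start with arbitrarily weak noise. Yi and You [10] classify the quantities conserved by finite gradient steps. For nonlinear networks their classification concerns generic weights, whereas accumulation points need not be generic.

Several of our tools are borrowed. The shrinking of the output layer is the persistent excitation mechanism of adaptive control [11], and we use it through a stochastic invariance principle [12]. The use of generic points of a reachable set comes from analytic control theory [13]. Separating neurons by their complex poles is standard in identifiability [14,15]. For exponentials we use the theorem of Ax [16]. For GELU we adapt the method of differential forms of Ax and Rosenlicht [16,17]. Related results on error functions and on general differential equations are in [18,19]. The main new ingredient is Proposition 1.

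## 3. Preliminaries

### 3.1. Networks

We consider four activations of the form $\sigma(z)=z^\nu q(z)$:

| Activation | $\nu$ | $q(z)$ |
|---|---|---|
| sigmoid | 0 | $1/(1+e^{-z})$ |
| tanh | 0 | $\tanh z$ |
| Swish | 1 | $1/(1+e^{-z})$ |
| GELU | 1 | the normal distribution function $\Phi(z)$ |

In each case $q'$ is even and positive, and each of $\sigma,\sigma'$ has at most one real zero. Except for tanh, $q(-z)=1-q(z)$. Hence $\sigma(z)-\sigma(-z)=z$ when $\nu=1$.

Write $\bar u=(u,1)$, and let $|\cdot|$ denote the Euclidean or Frobenius norm. A network with $L\ge1$ hidden layers is
$$h^0=x\in\mathbb R^d,\qquad z^\ell=W^\ell\bar h^{\ell-1},\qquad h^\ell=\sigma(z^\ell)\in\mathbb R^{n_\ell},\qquad f_\theta(x)=A\bar h^L\in\mathbb R^k .$$
Here $\theta=(\omega,A)$ consists of the hidden weights $\omega=(W^1,\dots,W^L)$ and the readout $A$. For an example $e=(x,y)$, put $r=f_\theta(x)-y$, $\mathcal L_e=\frac12|r|^2$ and $\delta^\ell=\partial\mathcal L_e/\partial z^\ell$. Then
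$$\nabla_A\mathcal L_e=r(\bar h^L)^\top,\qquad \nabla_{W^\ell}\mathcal L_e=\delta^\ell(\bar h^{\ell-1})^\top .$$

**Definition 1.** *An example is* fitted *at $\theta$ if $r=0$. It is* blocked *if, for some hidden layer $\ell$, we have $\delta^\ell=0$ and every coordinate of $z^\ell(x)$ is a zero of the product $\sigma\sigma'$.*

A blocked example sends no gradient to the first layer. A sigmoid network has no blocked examples.

### 3.2. Constraints and Training

Let $x_1,\dots,x_m$ be the distinct training inputs, and let $X$ be their affine hull. If $d+1$ of them are affinely independent, then $X=\mathbb R^d$. The following generic condition is assumed throughout.

**Assumption 1.** *$\bar x_i\cdot\bar x_j\ne0$ for all $i,j$.*

An affine constraint is an affine subspace $E\subseteq\mathbb R^k$ that contains all labels. Translating the labels and the output bias by the same vector does not change the gradients. We therefore center the labels and take $E$ to be linear. Let $P$ be the orthogonal projection onto $E^\perp$. For an arbitrary fixed closed ball $X_0$ of $X$, the *violation* is
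$$V(\theta)=\max_{u\in X_0}|Pf_\theta(u)|.$$

Fix $\eta>0$ and $R\in(0,\infty]$. Starting from any $\theta_0$ with $|\theta_0|\le R$, SGD is the recursion
$$\theta_{t+1}=\Pi_R\big(\theta_t-s_t\nabla\mathcal L_{e_t}(\theta_t)\big),\qquad s_t=\frac{\eta\,\alpha_t}{\max(1,\eta|\bar h^L|^2)}. \tag{1}$$
Here $\bar h^L$ is evaluated at the sampled input, and $\Pi_R$ is the projection onto the ball of radius $R$. The case $R=\infty$ is unprojected SGD. For sigmoid and tanh, the denominator equals one when $\eta\le1/(n_L+1)$. The pairs $(e_t,\alpha_t)$ are independent and follow one of two models.

- **Model F (fixed dataset).** The example $e_t$ is uniform on a finite set. Independently, $\alpha_t$ is uniform on $[1-\gamma,1]$, for any fixed $\gamma\in(0,1)$.
- **Model G (Gaussian label noise).** Here $\alpha_t=1$ and $e_t=(x_i,y_i+\xi)$. The index $i$ is uniform, $y_i\in E$, and $\xi$ is an independent centered Gaussian vector with support $E\neq\{0\}$.

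### 3.3. Results from the Literature

**Theorem 1.**

*(a) (Ax [16].) If analytic germs $y_1,\dots,y_p$ in one variable, $p\ge1$, are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(y_1,\dots,y_p,e^{y_1},\dots,e^{y_p})$ has transcendence degree at least $p+1$ over $\mathbb C$.*

*(b) (Rosenlicht [17].) Let $u_i\ne0$ and $v$ belong to a field $F\supseteq\mathbb C$, and let $c_i\in\mathbb C$ be $\mathbb Q$-linearly independent. If $\sum c_i\,\mathrm du_i/u_i=\mathrm dv$ as Kähler differentials of $F$ over $\mathbb C$, then every $u_i$ lies in $\mathbb C$.*

**Theorem 2.**

*(a) (A consequence of Frisch's theorem [20].) On a closed ball, the common zeros of any family of real-analytic functions on $\mathbb R^p$ are the common zeros of a finite subfamily.*

*(b) (Łojasiewicz's inequality [21].) If $F,G$ are continuous subanalytic functions on a compact subanalytic set and $F^{-1}(0)\subseteq G^{-1}(0)$, then $|F|\ge c|G|^\mu$ for some $c,\mu>0$.*

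## 4. Constraint Learnability

### 4.1. Independence of Neurons Along a Curve

Let $z_1,\dots,z_N$ be real-analytic functions of $s\in\mathbb R$. Let $K$ be the field generated over $\mathbb R$ by the functions $e^{z_j}$. For GELU, use the generators $\Phi(z_j)$ and $\Phi'(z_j)$ instead. In all cases $q(z_j),q'(z_j)\in K$.

**Lemma 1.** *Suppose that every $z_j$ is algebraic over $K(s)$. Let $z_1,\dots,z_n$ be nonconstant and pairwise distinct up to sign.*

*(a) The variable $s$ is transcendental over $K$.*

*(b) The functions $1,q(z_1),\dots,q(z_n)$ are linearly independent over $\mathbb R$. So are $q'(z_1),\dots,q'(z_n)$, provided for GELU that $z_1,\dots,z_n$ are elements of $K[s]$ of positive degree.*

*(c) If $q\neq\Phi$, $a_0,\dots,a_n\in\mathbb R^k$, and $|a_0+\sum_{j\ge1} a_jq(z_j)|$ is constant, then $a_1=\dots=a_n=0$.*

*(d) For GELU, $s,\Phi(z_1),\dots,\Phi(z_n)$ are algebraically independent.*

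**Proof.** *The exponential case.* Choose a basis $y_1,\dots,y_p$ of the additive group generated by the $z_j$ modulo constants. Write $z_j=\mathbf n_j\cdot y+b_j$ with $\mathbf n_j\in\mathbb Z^p$, and put $t_i=e^{y_i}$. Then $K=\mathbb R(t)$, and the $y_i$ are algebraic over $\mathbb R(s,t)$. By Theorem 1(a), the elements $s,t_1,\dots,t_p$ are algebraically independent. This gives (a).

Let $\psi$ be $q$ or $q'$. Suppose that $|a_0+\sum a_j\psi(z_j)|^2$ is constant, where the sum is nonempty and its coefficients are nonzero. This is an identity between rational functions of $t$, so it survives the substitution $t_i=e^{\mu_i\tau}$ for real $\mu_i$. For generic $\mu$, the resulting arguments $\lambda_j\tau+b_j$, with $\lambda_j=\mathbf n_j\cdot\mu$, are nonconstant and distinct up to sign.

The poles of $\psi$ are the odd multiples of one imaginary number $\zeta$. Choose $j$ with $|\lambda_j|$ maximal, and continue the identity to $\tau=(\zeta-b_j)/\lambda_j$. Term $i$ has a pole there only if $(\lambda_i,b_i)=\pm(\lambda_j,b_j)$, that is, only if $i=j$. The pole of $|a_j|^2\psi^2$ therefore cannot cancel. This contradiction proves (c), and it proves (b) on taking $k=1$.

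*The GELU case.* Enlarge the list $z_1,\dots,z_n$ so that it represents every nonconstant $z_j$ up to sign. Put $\Phi_j=\Phi(z_j)$ and $\phi_j=\Phi'(z_j)$. Let $y_1,\dots,y_p$ be a basis of the group generated by the $z_j^2/2$ modulo constants, and put $t_i=e^{y_i}$. Then $K=\mathbb R(t,\Phi_1,\dots,\Phi_n)$.

Let $F$ be the field of meromorphic germs at $0$, with derivation $D=d/ds$. In its space of Kähler differentials over $\mathbb C$, consider
$$\alpha_i=\frac{\mathrm dt_i}{t_i}-\mathrm dy_i,\qquad \beta_j=\frac{\mathrm d\phi_j}{\phi_j}+z_j\,\mathrm dz_j,\qquad \gamma_j=\mathrm d\Phi_j-\phi_j\,\mathrm dz_j-\Phi_j\beta_j .$$
Each $\beta_j$ is a nontrivial integer combination of the $\alpha_i$. Direct calculation gives $\mathrm d\alpha_i=0$ and $\mathrm d\gamma_j=\beta_j\wedge\gamma_j$. It also shows that $\alpha_i$ and $\gamma_j$ are killed by the Lie derivative $a\,\mathrm db\mapsto(Da)\,\mathrm db+a\,\mathrm d(Db)$. Forms killed by this operator are $F$-independent as soon as they are $\mathbb C$-independent: apply the operator to a shortest relation with one coefficient equal to one.

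The $\alpha_i$ are $\mathbb C$-independent. Otherwise, after expanding the coefficients in a $\mathbb Q$-basis, Theorem 1(b) would make a nontrivial monomial in $t$ constant.

Suppose that $\sum_{j\in J}c_j\gamma_j=\alpha$, where the $c_j$ are nonzero constants, $\alpha\in\operatorname{span}_{\mathbb C}(\alpha_i)$, and the nonempty set $J$ is minimal. Say $1\in J$. Applying $\mathrm d-\beta_1\wedge$ gives
$$\sum_{j\in J\setminus\{1\}}c_j(\beta_j-\beta_1)\wedge\gamma_j+\beta_1\wedge\alpha=0 .$$
By minimality, the $\alpha_i$ and the $\gamma_j$ with $j\in J\setminus\{1\}$ are $F$-independent. Hence $\beta_j=\beta_1$ for $j\in J$, and $\alpha=a\beta_1$ with $a\in\mathbb C$. In particular $z_j^2=z_1^2+k_j$ for distinct constants $k_j$. The relation now reads
$$\mathrm dU-Uz_1\,\mathrm dz_1=\mathrm dY,\qquad U=\frac{a+\sum_J c_j\Phi_j}{\phi_1},\qquad Y=\sum_Jc_je^{-k_j/2}z_j .$$
Thus $\mathrm dU$ is a multiple of $\mathrm dz_1$, and $U$ is algebraic over $\mathbb C(z_1)$.

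Consider this equation on the compact Riemann surface of the field $\mathbb C(U,z_j:j\in J)$. Where $z_1$ is finite, $Y$ is regular, and a pole of $U$ would give $\mathrm dU$ a pole of unmatched order. At a pole of $z_1$ we have $Y=O(z_1)$, and $Uz_1\,\mathrm dz_1$ has a pole of unmatched order unless $U$ vanishes there. So $U$ has a zero and no pole, which forces $U=0$. Then $Y$ is constant. This is impossible, because the functions $\sqrt{z_1^2+k_j}$ with $j\neq1$ have distinct branch points, and $z_1$ is nonconstant.

All the $\alpha_i,\gamma_j$ are therefore $F$-independent. The contraction $\mathrm db\mapsto Db$ kills them but not $\mathrm ds$. We obtain $p+n+1$ independent forms in the span of $\mathrm ds,\mathrm dt_i,\mathrm d\Phi_j$. Hence $s,t_i,\Phi_j$ are algebraically independent. This proves (a), (d) and the first part of (b).

Finally, if $z_i,z_j\in K[s]$ have positive degree and $z_i\neq\pm z_j$, then $(z_i-z_j)(z_i+z_j)$ is nonconstant. So the $\phi_j$ are multiples of distinct monomials in $t$, and they are linearly independent. □

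### 4.2. From the Training Inputs to All Inputs

Let $\mathcal D$ be a finite set of examples with inputs $x_1,\dots,x_m$ and labels in $E$. Fix $\kappa\ge0$, with $\kappa=0$ if $\nu=1$. For $e\in\mathcal D$ and $s\in\mathbb R$, define the *move*
$$T_e^s(\omega,A)=\big(\rho\,(\omega-sG),\ A-s\,r(\bar h^L)^\top\big),\qquad G=\nabla_\omega\mathcal L_e,\qquad \rho=(1+\kappa|G|^2s^2)^{-1/2}.$$
For $\kappa=0$ this is a gradient step. Positive $\kappa$ is needed only in Theorem 5. Moves are real-analytic in $(\theta,s)$, and $T_e^0$ is the identity. The *orbit* of $\theta_*$ is the set of its images under finite compositions of moves.

**Proposition 1.** *Suppose that $f_\theta(x_i)\in E$ for all $i$ and all $\theta$ in the orbit $O$ of $\theta_*$. Then either $f_{\theta_*}(X)\subseteq E$, or every example of $\mathcal D$ is fitted or blocked at $\theta_*$.*

**Proof.** Suppose that $c\cdot f_{\theta_*}(u_*)\ne0$ for some $c\in E^\perp$ and $u_*\in X$. We derive the second alternative. Below, $\varepsilon$ denotes a sign, and neurons are compared only within a layer.

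*Step 1: a generic point.* Let $\chi$ range over $\sigma\sigma'$ and the functions
$$\chi_{a,b}(z)=a\sigma(z)-(-1)^\nu b\,\sigma(-z),$$
where $a\ge1$ and $b\ge0$ are integers bounded by the largest width. Letting $z\to+\infty$ shows that no $\chi_{a,b}$ is identically zero. Consider the following finite list of analytic functions of the parameters, taken over all examples and neurons:
$$c\cdot f(u_*),\qquad \text{the coordinates of }r,\qquad \delta_j^\ell,\qquad \delta_i^\ell\pm\delta_j^\ell,\qquad z_i^\ell\pm z_j^\ell,\qquad \chi(z_j^\ell).$$

For each listed function that is not identically zero on $O$, choose a sequence of moves that makes it nonzero. Concatenate these sequences and let all step lengths vary. Since steps may have length zero, each of these functions becomes a nonzero analytic function of the lengths. Their product is nonzero somewhere. We can therefore fix $\theta\in O$ such that

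> (G) every listed function that vanishes at $\theta$ vanishes on all of $O$.

In particular, if $z_j^\ell(x)$ varies along some move from $\theta$, then every $\chi(z_j^\ell(x))$ is nonzero at $\theta$.

*Step 2: leading coefficients.* Fix $e=(x,y)$ that is not fitted at $\theta$, and a second example $e'=(x',y')$, possibly equal to $e$. Symbols without an argument refer to $e$ at $\theta$. Symbols with the argument $s$ refer to $e'$ at $T_e^s\theta$.

Call neuron $j$ *active* for $e$ if $\delta_j\ne0$. Let $\ell_0$ be the largest $\ell$ with $\delta^\ell=0$, or $0$ if there is none. By backpropagation, $\delta^\ell=0$ for all $1\le\ell\le\ell_0$.

Put $I_\ell=\bar h^\ell\cdot\bar h^\ell(s)$. Let $W_j^\ell$ be row $j$ of $W^\ell$, and let $A_j$ be column $j$ of $A$. The forward and backward passes are
$$z_j^\ell(s)/\rho=W_j^\ell\cdot\bar h^{\ell-1}(s)-s\delta_j^\ell I_{\ell-1},\qquad r(s)=A\bar h^L(s)-y'-srI_L, \tag{2}$$
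$$\delta_j^\ell(s)=\rho^{L-\ell}\,\sigma'(z_j^\ell(s))\,p_j^\ell, \tag{3}$$
where
$$p_j^L=(A_j-sh_j^Lr)\cdot r(s),\qquad p_i^{\ell-1}=\sum_j\big(W_{ji}^\ell-s\delta_j^\ell h_i^{\ell-1}\big)\,\sigma'(z_j^\ell(s))\,p_j^\ell .$$

Let $K$ be the field of Section 4.1 for the functions $z_j^\ell(s)$. By induction, $z_j^\ell(s)/\rho$, $h_j^\ell(s)$, $\sigma'(z_j^\ell(s))$ and $p_j^\ell$ lie in $K[s]$. So Lemma 1 applies, and degrees in $s$ are well defined. Dots will denote terms of lower degree than the displayed power. With the convention $0^0=1$, define elements of $K$ by
$$Q_\ell=1-\nu+\sum_jh_j^\ell(\delta_j^\ell)^\nu\, q(z_j^\ell(s)),\qquad B_\ell=\sum_jh_j^\ell(\delta_j^\ell)^{1+\nu}\,q'(z_j^\ell(s)).$$

We claim that if $I_{\ell_0}\ne0$, and $Q_\ell,B_\ell\ne0$ for $\ell>\ell_0$, then
$$z_j^\ell(s)/\rho=\delta_j^\ell\,\Lambda_\ell\, s^{\lambda_\ell}+\cdots\qquad(\ell>\ell_0), \tag{4}$$
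$$p_j^\ell=h_j^\ell\,\Gamma_\ell\, s^{\mu_\ell}+\cdots\qquad(\ell\ge\max(\ell_0,1)). \tag{5}$$
Here the nonzero elements $\Lambda_\ell,\Gamma_\ell\in K$ and the positive integers $\lambda_\ell,\mu_\ell$ do not depend on $j$.

To see this, note that the entries of $\bar h^{\ell_0}(s)$ lie in $K$; when $\nu=1$ they are constant. So $\Lambda_{\ell_0+1}=-I_{\ell_0}$ and $\lambda_{\ell_0+1}=1$. Given (4) in layer $\ell$, the entries of $\bar h^\ell(s)$ have degree at most $\nu\lambda_\ell$, and $I_\ell=\Lambda_\ell^\nu Q_\ell s^{\nu\lambda_\ell}+\cdots$. Hence
$$\Lambda_{\ell+1}=-\Lambda_\ell^\nu Q_\ell,\qquad \lambda_{\ell+1}=\nu\lambda_\ell+1 .$$
The same calculation gives $r(s)=r\Lambda_{L+1}s^{\lambda_{L+1}}+\cdots$, so $\Gamma_L=-|r|^2\Lambda_{L+1}$. Finally,
$$\sigma'(z_j^\ell(s))=(\delta_j^\ell\Lambda_\ell)^\nu\, q'(z_j^\ell(s))\,s^{\nu\lambda_\ell}+\cdots,$$
which gives $\Gamma_{\ell-1}=-\Gamma_\ell\Lambda_\ell^\nu B_\ell$. This proves the claim.

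Formula (4) in layer $\ell$ uses only $I_{\ell_0}$ and the $Q$'s of lower layers. We may therefore use it when we prove $Q_\ell,B_\ell\neq0$ by induction. It has two consequences:
$$z_j(s)\text{ is nonconstant if }j\text{ is active};\qquad z_i(s)=\varepsilon z_j(s)\ \Longrightarrow\ \delta_i=\varepsilon\delta_j. \tag{6}$$
For the first, $z_j(s)=C$ would give $(z_j(s)/\rho)^2=C^2(1+\kappa|G|^2s^2)$, which is not the square of a polynomial of positive degree. We group the active neurons of a layer into *classes* whose functions $z_j(s)$ agree up to sign.

*Step 3: one example.* Take $e'=e$. Then $I_\ell\ge1$ at $s=0$. Thus $I_{\ell_0}\ne0$, and $Q_\ell=I_\ell\ne0$ if $\nu=0$.

Every layer $\ell>\ell_0$ contains a class. Suppose that a class has $a\ge1$ members with preactivation $z_j(s)$ and $b$ members with preactivation $-z_j(s)$. By (6), the total coefficient of $q'(z_j(s))$ in $B_\ell$ is $\delta_j^{1+\nu}\chi_{a,b}(z_j)$. If $\nu=1$, the total coefficient of $q(z_j(s))$ in $Q_\ell$ is $\delta_j\chi_{a,b}(z_j)$. These coefficients are nonzero by Step 1. Lemma 1(b) gives $Q_\ell,B_\ell\ne0$, so (4) and (5) hold. Step 1 also gives $h_j\ne0$ for active $j$.

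If $j$ is inactive, then $\delta_j(s)\equiv0$ by (G). From (3) and (5),
$$\sigma(z_j^\ell)\,\sigma'(z_j^\ell)=0\qquad\text{for inactive }j\text{ and }\ell\ge\max(\ell_0,1). \tag{7}$$

If $\delta_i=\varepsilon\delta_j\ne0$, then $\delta_i(s)=\varepsilon\delta_j(s)$ by (G). Comparing leading coefficients gives
$$h_i\delta_i^\nu\, q'(z_i(s))=\varepsilon h_j\delta_j^\nu\, q'(z_j(s)).$$
By Lemma 1(b), $z_i(s)=\pm z_j(s)$, and by (6) the sign is $\varepsilon$. If $\varepsilon=-1$, we obtain $\sigma(-z_j)=-(-1)^\nu\sigma(z_j)$. This is impossible for the sigmoid. For $\nu=1$ it forces $z_j=0$, contrary to $h_j\ne0$. Thus
$$\delta_i=\varepsilon\delta_j\ne0\ \Longrightarrow\ z_i=\varepsilon z_j,\ \text{ and }\varepsilon=1\text{ unless }\sigma=\tanh. \tag{8}$$

Call an example *live* if it is not fitted at $\theta$ and has $\ell_0=0$. If no example is live, then every example is fitted or blocked at $\theta$, by (7). By (G) the same holds at $\theta_*$, and we are done. It remains to show that a live example leads to a contradiction.

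*Step 4: two examples.* Let $e$ be live and let $e'$ be arbitrary. Assumption 1 gives $I_0\ne0$. Inactive neurons contribute nothing to $Q_\ell$ or $B_\ell$; for $\nu=0$ this holds because (7) gives $h_j=0$. By (6) and (8), the members of one class contribute equal nonzero terms to each sum. Lemma 1(b) again gives $Q_\ell,B_\ell\ne0$, so (4) and (5) hold.

If $j$ is active for $e$, then $p_j\ne0$ and $z_j(s)$ is nonconstant. Hence $\delta_j(s)\not\equiv0$, and $j$ is active for $e'$ by (G). So every example is live. By symmetry, all examples have the same active neurons. We draw two conclusions.

- **An inactive neuron has the same preactivation at all training inputs.** Indeed, $\delta_j(s)\equiv0$ by (G), so (3) and (5) give $\sigma(z_j(x))\,\sigma'(z_j(x'))=0$ for all training inputs $x,x'$. One of the two factors therefore vanishes at every training input. Each of $\sigma,\sigma'$ has at most one zero.
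- **If active neurons satisfy $z_i=\varepsilon z_j$ at one training input $x'$, they do so at every training input $x$.** Indeed, (G) gives $z_i(s)=\varepsilon z_j(s)$, and then (6) and (8) apply.

*Step 5: all inputs.* Return to $e'=e$. We prove two statements by induction on $\ell$.

- $(\mathrm S_\ell)$ In layer $\ell$, inactive neurons are constant on $X$, and active neurons with $z_i(s)=\varepsilon z_j(s)$ satisfy $z_i=\varepsilon z_j$ on $X$.
- $(\mathrm R_\ell)$ If $w$ is a real vector with $w\cdot\bar h^\ell(s)\equiv0$, then $w\cdot\bar h^\ell$ vanishes on $X$.

Functions on $X$ are evaluated here at the parameter $\theta$. Statement $(\mathrm S_1)$ follows from Step 4, because first-layer preactivations are affine in the input.

Assume $(\mathrm S_\ell)$. Inactive neurons are constant in $s$, by (7) and (G). Collecting classes by means of (6) and (8), we can write
$$w\cdot\bar h^\ell(s)=w_0+\sum_{\mathcal C}w_{\mathcal C}\,\sigma(z_{\mathcal C}(s)),$$
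with one representative for each class $\mathcal C$. By $(\mathrm S_\ell)$, the same formula holds on $X$ with the same coefficients. Suppose that the left side vanishes. For $\nu=0$, Lemma 1(b) makes all coefficients zero. For $\nu=1$, the coefficient of $s^{\lambda_\ell}$ gives $\sum w_{\mathcal C}\delta_{\mathcal C}\,q(z_{\mathcal C}(s))=0$, with the same result. This proves $(\mathrm R_\ell)$.

Assume $(\mathrm R_\ell)$, and consider layer $\ell+1$. If $z_i(s)=\varepsilon z_j(s)$, then (2) and (6) give $(W_i-\varepsilon W_j)\cdot\bar h^\ell(s)\equiv0$. If $j$ is inactive, then $z_j(s)$ is a constant $C$ with $\sigma(C)\sigma'(C)=0$. We have $C=0$ when $\nu=0$, and $\rho=1$ when $\nu=1$. In both cases $W_j\cdot\bar h^\ell(s)-C\equiv0$, and $C$ can be absorbed into the bias coordinate. Applying $(\mathrm R_\ell)$ to these relations proves $(\mathrm S_{\ell+1})$.

By hypothesis, $c\cdot r=0$ and $c\cdot r(s)\equiv0$. So (2) gives $(A^\top c)\cdot\bar h^L(s)\equiv0$. Statement $(\mathrm R_L)$ yields $c\cdot f_\theta(u_*)=0$. By (G), $c\cdot f_{\theta_*}(u_*)=0$, a contradiction. □

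### 4.3. Accumulation Points of SGD

Put $N(\theta)=|PA|^2$ and $D_n(\theta)=N(\theta)-\mathbb E_\theta N(\theta_n)$, where $\mathbb E_\theta$ refers to the process started at $\theta$. Let $Z$ be the set on which every $D_n$ vanishes. Call a step *admissible* if its pair $(e,\alpha)$ lies in the support of the sampling law.

**Lemma 2.** *The following statements hold for (1), and also if only $\omega$ is projected.*

*(a) $N$ does not increase along admissible steps, and $\mathbb E\sum_tD_n(\theta_t)\le nN(\theta_0)$.*

*(b) Almost surely, all accumulation points of $(\theta_t)$ lie in $Z$.*

*(c) Admissible steps map $Z$ into itself, and $f_\theta(x_i)\in E$ for all $\theta\in Z$ and all $i$.*

**Proof.** Write $\bar h=\bar h^L(x)$. Since $Py=0$, a gradient step replaces $PA$ by $PA(I-s\bar h\bar h^\top)$. Since $s|\bar h|^2\le1$, this lowers $N$ by
$$s(2-s|\bar h|^2)\,|Pf_\theta(x)|^2\ \ge\ s\,|Pf_\theta(x)|^2. \tag{9}$$
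Projection does not increase $N$. The sum of the terms $\mathbb ED_n(\theta_t)=\mathbb E N(\theta_t)-\mathbb E N(\theta_{t+n})$ telescopes, which proves (a).

Hence, almost surely, $D_n(\theta_t)\to0$ for all $n$. Each $D_n$ is continuous by dominated convergence, and (b) follows.

If $\theta\in Z$, then $N$ is constant along almost every finite path from $\theta$. By continuity it is constant along every admissible path. Together with (9), this proves (c). □

**Theorem 3 (Main Theorem).** *Consider a sigmoid, tanh, Swish or GELU network of any depth and widths, trained by (1) in Model F or Model G. Let $\eta>0$, $R\in(0,\infty]$ and $\theta_0$ be arbitrary. Almost surely, every accumulation point $\theta_*$ of the iterates has one of the following properties:*

1. *$f_{\theta_*}(u)\in E$ for every $u\in X$;*
2. *every example in the support of the data is fitted or blocked at $\theta_*$.*

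**Proof.** By Lemma 2(b), it suffices to consider $\theta_*\in Z$. If $N(\theta_*)=0$, property 1 holds. Otherwise $\Pi_R$ is inactive along all admissible paths from $\theta_*$, since an active projection would lower $N$.

In Model F, let $\mathcal D$ be the dataset and take $\kappa=0$. For any examples $e_1,\dots,e_n$, the analytic function
$$(s_1,\dots,s_n)\ \longmapsto\ Pf_{T_{e_n}^{s_n}\cdots T_{e_1}^{s_1}\theta_*}(x_i) \tag{10}$$
vanishes at all admissible step lengths, by Lemma 2(c). The admissible interval for each step has positive length and depends continuously on the preceding steps. So (10) vanishes on an open set, and hence identically. Proposition 1 applies.

In Model G, let $\mathcal D$ be any finite set of examples with labels in $E$ that includes all training inputs. On $Z$ we have $f_\theta(x_i)\in E$, so the residual ranges over all of $E$ as the label does. Every move with $\kappa=0$ is therefore an admissible step, and Proposition 1 applies again. Any given example can be included in $\mathcal D$. □

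Property 2 cannot be omitted, because an interpolating network is a fixed point of SGD. It disappears as soon as the labels conflict and blocking is excluded.

**Assumption 2 (Conflicting Labels).** *Call an input* noisy *if it has at least two possible labels. Either $\sigma$ is the sigmoid and some input is noisy, or $L=1$ and no nonconstant affine function on $X$ takes at most two values on the noisy inputs.*

The second condition holds for $2d+1$ noisy inputs in general position.

**Corollary 1 (Constraint Learnability).** *Under Assumption 2, almost surely every accumulation point of SGD satisfies the constraint on all of $X$.*

**Proof.** Under property 2, each noisy input carries a blocked example. For the sigmoid this is impossible. If $L=1$, it means that each preactivation takes at most two values on the noisy inputs, and is therefore constant on $X$. Then $f_{\theta_*}$ is constant on $X$, with value $f_{\theta_*}(x_1)\in E$. □

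**Remark 1 (Separation from gradient flow).** In Model G, the expected loss is the loss of [1] up to scaling and an additive constant. Under the hypotheses of [1], its gradient flow almost surely violates the constraint.

A local separation needs no connectivity or convergence hypothesis. Let $E\ne\mathbb R^k$, and suppose that the vectors $\bar h^L(x_1),\dots,\bar h^L(x_m),\bar h^L(u)$ are independent for some $u\in X$. Choose $A$ to fit the mean labels with $f_\theta(u)\notin E$. Near this point the excess loss $\mathcal E$ satisfies $|\nabla\mathcal E|^2\ge c\,\mathcal E$. Nearby flow lines thus have length $O(\sqrt{\mathcal E})$, and they all converge to networks that violate the constraint.

### 4.4. Convergence of the Violation

We next bound the time that SGD can spend at violating parameters.

**Theorem 4.** *Consider Model F under Assumption 2, and let $R'\le R$ be finite. There are $C,\mu>0$, independent of $\theta_0$ and of $\eta\in(0,1]$, such that*
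$$\mathbb E\sum_{t\ge0}\mathbf 1_{\{|\theta_t|\le R'\}}\,V(\theta_t)^\mu\le C\,\eta^{-\mu}N(\theta_0).$$
*In particular, if $R<\infty$, then $V(\theta_t)\to0$ almost surely, and the expected number of iterates with $V(\theta_t)\ge\epsilon$ is $O((\eta\epsilon)^{-\mu})$.*

**Proof.** The Taylor coefficients of the functions (10) at $s_1=\dots=s_n=0$ are analytic in $\theta_*$. Where they all vanish, Proposition 1 and the proof of Corollary 1 give $V=0$. By Theorem 2(a), on the ball $|\theta|\le R'$ it is enough to use sequences of length less than some fixed $n$.

Let $\Delta(\theta,\eta)$ be the maximum of $N(\theta)-N(\theta_n)$ over admissible paths of length $n$. The functions $\Delta$ and $\eta V$ are continuous and subanalytic on $\{|\theta|\le R'\}\times[0,1]$. If $\eta>0$ and $\Delta=0$, the proof of Theorem 3 shows that either $N=0$ or the functions (10) vanish for all lengths less than $n$. In both cases $V=0$. Theorem 2(b) now gives $\Delta\ge c(\eta V)^{\mu_0}$.

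For a fixed sequence of examples, $N(\theta)-N(\theta_n)$ is nonnegative, uniformly bounded and uniformly Lipschitz in $(\alpha_0,\dots,\alpha_{n-1})$. For a maximizing sequence, it is at least $\Delta/2$ on a set of volume at least $c\Delta^n$. Hence $D_n\ge c\Delta^{n+1}$. Lemma 2(a) completes the proof, with $\mu=(n+1)\mu_0$. □

An active projection shrinks the readout, much as weight decay does. The next theorem removes this effect: the readout is changed only by the gradient of the loss.

**Theorem 5 (Unregularized Readout).** *Consider Model G for a sigmoid network of any depth, or for a tanh network with one hidden layer. Use a constant step $0<\eta\le1/(n_L+1)$. After each step, project only the hidden weights $\omega$ onto the ball of any finite radius $R>0$. Then $\mathbb E\,V(\theta_t)\to0$ for every initialization with $|\omega_0|\le R$.*

**Proof.** We show that $V=0$ on $Z$, and then that the readout does not escape.

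*Points of $Z$.* Let $\mathcal D$ contain two different labels in $E$ for each input. As in Theorem 3, the projected steps for $e\in\mathcal D$, of any real length, map $Z$ into itself. For this $\mathcal D$, both alternatives of Proposition 1 imply $V=0$. Indeed, the second is impossible for the sigmoid. For tanh with $L=1$, it makes the hidden layer vanish on $X$.

Let $\theta_*\in Z$. If $|\omega_*|<R$, short steps are not projected. So (10) vanishes near the origin, hence identically, and $V(\theta_*)=0$. By continuity, $V$ also vanishes at limits of such points.

In the remaining case, $\theta_*$ has a neighborhood $U$ such that $|\omega|=R$ on $Z\cap U$. There $\omega\cdot\nabla_\omega\mathcal L_e=0$ for all $e\in\mathcal D$, since otherwise a short step of suitable sign would enter the open ball. The projected step is then exactly $T_e^s$ with $\kappa=R^{-2}$. For these moves (10) again vanishes near the origin, and Proposition 1 gives $V(\theta_*)=0$.

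*The readout.* Since $\eta|\bar h^L|^2\le1$, a step at $(x,y)$ satisfies
$$|A_{t+1}|^2\le|A_t|^2+\eta\big(|y|^2-|f_{\theta_t}(x)|^2\big). \tag{11}$$
Start from a state with $N\le N(\theta_0)$. Let $H$ be the sum of $|f|^2$ at the sampled inputs over the next two steps, and put $M=2\,\mathbb E|y|^2+1$. We claim that there is a constant $M'$ such that
$$\mathbb E_\theta\min(H,M')\ge M\qquad\text{whenever }|A|\text{ is large enough}. \tag{12}$$
All constants below are uniform over such states.

If $|f_\theta(x_1)|^2\ge mM$, then (12) holds for any $M'\ge mM$. Assume the contrary. Let $A_\circ$ be $A$ without its bias column. Because $f_\theta(x_1)$ and $PA$ are bounded, $|(I-P)A_\circ|\ge c|A|$ for large $|A|$. So there is a ball $S\subset E$ of fixed radius, centered at a unit vector, such that $v=A_\circ^\top\zeta$ satisfies $|v|\asymp|A|$ for all $\zeta\in S$.

Consider the two steps at $x_1$ with $\eta r=\pm\zeta+\eta Pf_\theta(x_1)$. They lead to
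$$A^\pm=A+O(1),\qquad \omega^\pm=\rho_\pm\big(\mp G+O(1)\big),\qquad G=\nabla_\omega\big(\zeta\cdot f_\theta(x_1)\big),$$
where $\rho_\pm$ is the projection factor. The hidden weights are bounded, so $\sigma'$ is bounded below at all preactivations for $x_1$. Hence $|G|\asymp|v|$ and $\rho_\pm\asymp1/|v|$.

The inner product of the old and new values of $\bar h^{L-1}(x_1)$ lies in $[1,C]$. This is because sigmoid features are positive, or because $L=1$. Consequently, the new last-layer preactivations at $x_1$ are
$$z_j^\pm=\mp b_j^\pm\, v_j/|v|+O(1/|v|),\qquad c\le b_j^\pm\le C .$$
The mean value theorem gives
$$\zeta\cdot\big(f^-(x_1)-f^+(x_1)\big)=\sum_jv_j\big(\sigma(z_j^-)-\sigma(z_j^+)\big)+O(1)\ \ge\ c|A|-C .$$

Thus, for each $\zeta\in S$, at least one sign produces an output of norm at least $c|A|-C$. The $E$-component of $\eta r$ is Gaussian with bounded mean, so its density is bounded below on $S\cup(-S)$. With probability at least some fixed $\pi_0>0$, both steps therefore sample $x_1$ and $H\ge(c|A|-C)^2$. Taking $M'=\max(mM,M/\pi_0)$ proves (12).

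We finish with a drift argument in the manner of Hajek [22]. Let $y,y'$ be the two sampled labels, and put $\Xi=|y|^2+|y'|^2-\min(H,M')$. By (11), two steps increase $|A|^2$ by at most $\eta\,\Xi$. By (12), $\mathbb E_\theta\Xi\le-1$ for large $|A|$. Moreover, $|\Xi|$ has a uniformly bounded exponential moment. For small $\lambda>0$ and all states under consideration, it follows that
$$\mathbb E_\theta\, e^{\lambda|A_2|^2/\eta}\le(1-\lambda/2)\,e^{\lambda|A|^2/\eta}+C .$$
Hence $\sup_t\mathbb E\,e^{\lambda|A_t|^2/\eta}<\infty$.

For any $b,\epsilon>0$, the compact set $\{|\omega|\le R,\ |A|\le b,\ V\ge\epsilon\}$ does not meet $Z$. By Lemma 2(b), it is almost surely visited only finitely often. Thus
$$\limsup_t\Pr(V(\theta_t)\ge\epsilon)\le\sup_t\Pr(|A_t|>b),$$
and the right side tends to zero as $b\to\infty$. Since $V(\theta_t)^2\le(n_L+1)N(\theta_0)$, convergence in mean follows. □

### 4.5. Nonlinear Constraints

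The restriction to affine constraints reflects what the networks can represent.

**Theorem 6.** *Let $f$ be a network of any depth and widths, and let $\Omega\subseteq\mathbb R^d$ be nonempty and open.*

*(a) If $\sigma$ is GELU and a polynomial $g$ satisfies $g\circ f=0$ on $\Omega$, then $g$ vanishes on an affine subspace that contains $f(\mathbb R^d)$.*

*(b) If $\sigma$ is sigmoid, tanh or GELU, and $f(\Omega)$ lies in a sphere, then $f$ is constant.*

**Proof.** By analyticity, the constraints hold on all of $\mathbb R^d$.

(a) Let $z_1,\dots,z_n$ represent the nonconstant preactivations of all layers, as functions of the input and up to sign. Use $\sigma(-z)=\sigma(z)-z$ and induct on the layer. Every preactivation and every output is then an affine combination of the input $u$ and the $\sigma(z_j)$. In particular,
$$f(u)=B\bar u+\sum_ja_j\sigma(z_j(u)).$$
Restrict to a generic line $u(s)$, on which the $z_j$ remain nonconstant and distinct up to sign. They lie in $K[s]$, so Lemma 1 applies. The field $\mathbb R(s,\sigma(z_1),\dots,\sigma(z_n))$ contains each $z_j$, and therefore each $\Phi(z_j)$. By Lemma 1(d), its $n+1$ generators are algebraically independent.

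Hence $g(B\bar u(s)+\sum_ja_j\tau_j)=0$ for all $s$ and all $\tau\in\mathbb R^n$. Generic lines cover a dense set of inputs. So $g$ vanishes on the affine subspace $\{B\bar u+\sum_ja_j\tau_j: u\in\mathbb R^d,\ \tau\in\mathbb R^n\}$.

(b) For GELU this follows from (a), since a sphere contains no line. For sigmoid and tanh, restrict $f$ to any line and merge the last-layer neurons whose preactivations agree up to sign. This gives $f=a_0+\sum_ja_jq(z_j)$ as in Lemma 1(c). Thus $f$ is constant on every line. □

## 5. Discussion

### 5.1. When an Architectural Bias Is Needed

Theorem 5 shows that a special output layer is not mathematically necessary for probability normalization. It covers a tanh network with one hidden layer, five generic inputs in the plane and the constraint $p_1+p_2=1$, which is the type of example used in [1]. Label noise in the direction $(1,-1)$, of any positive variance, drives the mean violation to zero on every bounded set.

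Linear conservation laws $c\cdot y=b\cdot x+\beta$, such as those in [2], are also covered. One subtracts the least-squares affine fit from the labels and trains on the remainder. This requires no knowledge of the law.

For unit vectors and rotation matrices, Theorem 6 supports the conclusion of [1] in a stronger form. No nonconstant sigmoid, tanh or GELU network satisfies these constraints at all.

### 5.2. Implicit Regularization and Null Sets

There are two elementary ways to obtain an affine constraint with centered labels. One can initialize the readout at zero, or apply weight decay to it. Theorem 5 uses neither, and Theorem 3 with $R=\infty$ uses no regularization of any kind. The loss removes the part of $PA$ that the current training features can detect. The noise keeps changing those features, and Proposition 1 shows that no violation remains undetectable. The measure of the constraint set therefore says little about whether a stochastic algorithm approaches it.

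### 5.3. Limitations

#### 5.3.1. Escape to Infinity

For $R=\infty$, Theorem 3 says nothing about a trajectory with $|\theta_t|\to\infty$, and we do not prove that unprojected SGD has accumulation points. The convergence statements of Section 4.4 require a bound on at least the hidden weights.

#### 5.3.2. Activations and Blocked Layers

For deep tanh, Swish and GELU networks, we do not determine how likely SGD is to approach a blocked configuration. The conclusion on all of $X$ is false for ReLU, because a first-layer neuron that is negative at every training input is never updated.

#### 5.3.3. Step Sizes and Rates

Our proof needs a continuous source of randomness in the step or in the label. A fixed finite dataset with an exactly constant step remains open. The constants in Theorem 4 are not explicit and depend on the network and the data. Enforcement by construction may therefore still be much faster in practice.

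## 6. Conclusions

Whether a network learns an affine constraint depends on whether its features keep moving. Gradient flow can settle at a minimizer that violates the constraint off the training set. SGD cannot accumulate at a violating network while any example is neither fitted nor blocked. For sigmoid networks with noisy labels and bounded weights, this gives convergence to exact satisfaction from $d+1$ generic inputs. For nonlinear constraints such as unit norm, the obstruction lies in the architecture itself. The main remaining problems are explicit rates and constraints, such as equivariance, that relate the outputs at different inputs.
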